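# FLARE: FIRST-MOMENT-FREE LOW-RANK GRADIENT PROJECTION KEEPS ITS $T^{-1/2}$ RATE UNDER INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FLAME is a low-rank Adam-style optimizer that stores no first moment. Its average squared gradient norm decays as $\mathcal O(T^{-1/2})$ when the gradient noise has finite variance. If only a $p$-th moment exists, with $p<2$, the best known rate without a parameter-sized optimizer state is $T^{-(2p-2)/(3p-2)}$. We show that this loss is avoidable when the minibatch losses are smooth. Our method, FLARE (FLAME with Adaptive Replay), keeps FLAME's update, clips the projected gradient, and revisits each minibatch for a time that grows with its gradient norm. The only additional state is a list of $\mathcal O(\sqrt T)$ minibatch indices.

If the minibatch smoothness constants have a $q$-th moment, FLARE improves the known exponent for every $p<2$ and $q>1$. For $q>2$ it retains the full $\mathcal O(T^{-1/2})$ rate for all $p\ge4/3$. No algorithm can do so for smaller $p$, and there FLARE is minimax optimal, with a leading constant independent of the projection rank. The same analysis also improves the best known complexity of variance-reduced methods with unrestricted memory.

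## 1 INTRODUCTION

Optimizer states account for much of the memory used to train large language models. Low-rank gradient projection shrinks them by keeping Adam's statistics in a small subspace (Zhao et al., 2024; Hao et al., 2024). FLAME (Anonymous, 2027) goes further. It discards the first moment, draws a new Gaussian projection at each step, and normalizes by the previous second moment. Theorem 6 of that paper gives an $\mathcal O(T^{-1/2})$ rate for smooth objectives with bounded gradients and bounded noise variance.

The variance condition is restrictive, because gradient noise in attention models is heavy-tailed (Zhang et al., 2020). Suppose that only a moment of order $p\in(1,2]$ is bounded, and put $p'=p/(p-1)$. Clipping then reaches gradient norm $\delta$ in order $\delta^{-(2+p')}$ steps, compared with $\delta^{-4}$ under finite variance. Better exponents are known when the individual minibatch losses are smooth. However, they come from variance reduction, which needs the parameter-sized first moment that FLAME was designed to remove.

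We obtain better exponents without such a buffer. Minibatches with large gradients are rare, so their total contribution to the mean gradient changes slowly as the parameters move. That contribution can therefore be averaged over a long window. We do this averaging by storing minibatch indices and replaying them.

The paper makes three contributions:

1. We extend FLAME's convergence theorem to infinite variance. FLARE needs order $\delta^{-\max\{4,\,p',\,2+p'/q\}}$ low-rank passes, for every rank and every $\beta_2$ (Theorem 5). The original setting is a special case.
2. We show that $p=4/3$ is the exact threshold for the $T^{-1/2}$ rate when $q>2$, and that FLARE is optimal below it (Proposition 4 and Corollary 6).
3. When parameter-sized buffers are allowed and $q\ge2$, we lower the exponent to $\max\{3,p',2+p'/q\}$ (Theorem 7).

Table 1: Exponent $\rho$ in the cost $\delta^{-\rho}$ of reaching gradient norm $\delta$, ignoring logarithms. The last four rows use smoothness of the minibatch losses.

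| Method | Parameter-sized state | $\rho$ | $p=\frac32,\ q=\infty$ | $p=\frac43,\ q=\infty$ |
|---|---|---|---|---|
| FLAME, Theorem 6 | no | $4$, for $p=2$ only | – | – |
| Clipped SGD (Zhang et al., 2020) | no | $2+p'$ | 5 | 6 |
| **FLARE, Theorem 5** | no | $\max\{4,p',2+p'/q\}$ | **4** | **4** |
| Liu et al. (2023), $q=\infty$ | yes | $1+p'$ | 4 | 5 |
| Fradin et al. (2025) | yes | $\max\{p',2+p'/\min(q,2)\}$ | 3.5 | 4 |
| **Theorem 7**, $q\ge2$ | yes | $\max\{3,p',2+p'/q\}$ | **3** | 4 |

## 2 Related Work

**Low-Rank Gradient Projection.** GaLore (Zhao et al., 2024) selects subspaces by SVD, while Flora (Hao et al., 2024) and GoLore (He et al., 2025) draw them at random. FLAME combines random projection with the delayed normalization of ADOPT (Taniguchi et al., 2024). The stochastic guarantees for GoLore and FLAME require finite variance. Omiya et al. (2026) analyze normalized SGD in random subspaces under heavy-tailed noise.

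**Optimization under Heavy Tails.** If only the objective is smooth and each query uses a fresh sample, the exponent $2+p'$ is optimal (Zhang et al., 2020; Liu & Zhou, 2025). Improving it therefore requires more structure. One option is symmetric or nearly symmetric noise (Puchkin et al., 2024), which we do not assume.

The closest works use smoothness of the sampled losses. Liu et al. (2023) assume a uniform smoothness constant. Fradin et al. (2025) assume an averaged condition of order $q\le2$, which is weaker than ours, and prove matching lower bounds in their oracle model. Both use the full-size recursive momentum of Cutkosky & Orabona (2019). To our knowledge, FLARE is the first method to beat $2+p'$ for general asymmetric noise without a parameter-sized state. Whenever the exponent of Fradin et al. is at least 4, FLARE matches it.

**Reusing Samples.** Prioritized replay (Schaul et al., 2016) and importance sampling (Zhao & Zhang, 2015) revisit examples with large errors or gradients and downweight them accordingly. U-Clip (Elesedy & Hutter, 2023) postpones the clipped part of a gradient in a full-size buffer. Splitting a random variable into dyadic magnitude ranges is a standard device in mean estimation (e.g., Montanaro, 2015). FLARE draws on all three ideas. What is new is the choice of a separate time window for each range, together with an analysis that allows the iterates to depend on the stored samples.

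## 3 Analysis of Heavy-Tailed Gradients under Low-Rank Projection

### 3.1 Preliminaries

**FLAME.** The parameter $\theta$ consists of matrices with at most $n$ columns and one uncompressed vector. Norms are Euclidean over all entries.

A rank-$r$ projection $\Omega$ assigns to each matrix block an independent matrix with $r$ columns and i.i.d. $\mathcal N(0,1/r)$ entries. We write $a\Omega$ for blockwise right multiplication, which leaves the uncompressed block unchanged, and $U\mapsto U\Omega^\top$ for the adjoint map. Given projected gradients $U_t$, FLAME sets $V_0=0$, $\theta_2=\theta_1$, and

$$
\theta_{t+1}=\theta_t-\alpha\sqrt\epsilon\,\frac{U_t}{\sqrt{\hat V_{t-1}+\epsilon}}\,\Omega_t^\top\ \ (t\ge2),\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)U_t^{\odot2},\qquad \hat V_t=\frac{V_t}{1-\beta_2^t}.\tag{1}
$$

Writing the learning rate as $\alpha\sqrt\epsilon$ is only a normalization.

**Assumption 1.** *Let $p\in(1,2]$ and $q\in(1,\infty]$. The objective $f(\theta)=\mathbb E F(\theta,\xi)$ is bounded below by $f_\star$, and $\nabla f=\mathbb E\nabla F$. Minibatches $\xi$ can be drawn independently and revisited.*

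*(i) Each $F(\cdot,\xi)$ is $L_\xi$-smooth, and $(\mathbb EL_\xi^q)^{1/q}\le L$. For $q=\infty$ this means $L_\xi\le L$.*

*(ii) $\mathbb E\|\nabla F(\theta,\xi)\|^p\le R^p$ for all $\theta$.*

*(iii) A pass at $(\theta,\xi)$ returns $G\Omega$, where $G=\nabla F(\theta,\xi)+\zeta$ and $\Omega$ is fresh and independent. Given the past and $(\theta,\xi)$, the noise $\zeta$ is centered with $\mathbb E\|\zeta\|^2\le\sigma^2$. If $p<2$, this extra noise (dropout, for example) can be switched off for a pass.*

Taking $F=f$, $p=2$ and $q=\infty$ gives Assumption 5 of the FLAME paper. Throughout, $C$ denotes constants depending only on $p$ and $q$, and

$$
\Delta=f(\theta_1)-f_\star,\qquad B=\sqrt{R^2+\sigma^2},\qquad \kappa=\frac{n+r+1}{r},\qquad A=1+\frac{B}{\sqrt{\epsilon(1-\beta_2)}}.
$$

We take $L,\Delta,B>0$. In this notation, the leading term of FLAME's Theorem 6 is at least $A\sqrt{\kappa L\Delta B^2/T}$. All proofs are given in Appendix A.

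### 3.2 Is It Enough to Clip the Projected Gradient?

FLAME never forms the full gradient, so clipping must act on $G\Omega$. Back-projection can enlarge a vector by a factor of order $\sqrt\kappa$, but the next lemma shows that the clipping bias is not enlarged. Let $\operatorname{clip}_\delta(U)=U\min\{1,\delta/\|U\|\}$ and

$$\phi(a)=\mathbb E\big[\operatorname{clip}_\delta(a\Omega)\,\Omega^\top\big].$$

**Lemma 2.** *For all fixed $a,a'$:*

*(a) $\|\phi(a)\|\le\min\{\delta,\|a\|\}$, $\ \|\phi(a)-\phi(a')\|\le\|a-a'\|$, and $\|\phi(a)-a\|\le\min\{\|a\|,\|a\|^2/\delta\}$.*

*(b) Let $\lambda$ be a fixed array with entries in $[0,1]$, and let $D=(\lambda\odot\operatorname{clip}_\delta(a\Omega))\Omega^\top$. Then*
$$\mathbb ED=\Lambda\phi(a),\qquad \mathbb E\|D\|^2\le C\kappa\min\{\delta^2,\|a\|^2\}.$$
*Here the diagonal operator $\Lambda$ scales each matrix row by the mean of that row of $\lambda$, and each uncompressed coordinate by its entry of $\lambda$.*

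### 3.3 How Long Should a Minibatch Be Kept?

Fix an accuracy $\delta\in(0,B]$ and put $x=B/\delta$. Let $J=\lceil\log_2x/(p-1)\rceil$ if $p<2$, and $J=0$ if $p=2$.

We sort minibatches into levels $0,\dots,J$. A *probe* is a rank-4 pass without extra noise, which yields $P=\|\nabla F(\theta,\xi)\Omega\|$. With $\mathsf u$ uniform on $[0,1)$, the level of $\xi$ is

$$\min\big\{J,\ \lfloor\log_2\max\{1,P/B\}+\mathsf u\rfloor\big\}.\tag{2}$$

No probe is needed when $J=0$. Define the exponents

$$\gamma=1-\frac p{2q},\qquad \nu=p\Big(1-\frac1q\Big),\qquad \eta=2-p-\gamma=\gamma-\nu.$$

A minibatch of level $\ell$ will be kept for $\tau_\ell$ steps, where

$$
S=\sum_{\ell=0}^J2^{\eta\ell},\qquad K=\lceil x^2S\rceil,\qquad N=\Big\lceil x^2\sum_{\ell=0}^J2^{(2-p)\ell}\Big\rceil,\qquad \tau_\ell=\min\{N,\lceil K2^{\gamma\ell}\rceil\}.\tag{3}
$$

Note that $0<\gamma\le1$, $0<\nu\le2$ and $K\le\tau_\ell\le N$.

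Let $\mathbb E_\theta$ average over a fresh minibatch and its level at a fixed $\theta$. Write $h=\nabla F(\theta,\xi)$, and let $\mathbf 1_\ell$ indicate level $\ell$.

**Lemma 3.** *Under Assumption 1:*

*(a) **High levels are rare:** $\mathbb E_\theta\mathbf 1_\ell\le C2^{-p\ell}$, $\ \mathbb E_\theta[\mathbf 1_\ell\|h\|]\le CB2^{-(p-1)\ell}$, and $\mathbb E_\theta[\mathbf 1_\ell L_\xi]\le CL2^{-\nu\ell}$.*

*(b) **The lifetimes average out the noise:** $\sum_\ell\sup_\theta\mathbb E_\theta\big[\mathbf 1_\ell\min\{\|h\|^2/\tau_\ell,\ \delta\|h\|\}\big]\le C\delta^2$.*

*(c) **High levels change slowly:** the fields $m_\ell(\theta)=\mathbb E_\theta[\mathbf 1_\ell h]$ sum to $\nabla f(\theta)$, and $m_\ell$ is $CL2^{-\nu\ell}$-Lipschitz.*

Averaging level $\ell$ over $\tau_\ell$ steps leaves a variance proportional to $2^{(2-p)\ell}/\tau_\ell$ and a lag proportional to $2^{-\nu\ell}\tau_\ell$. The exponent $\gamma$ makes both scale as $2^{\eta\ell}$. If $\eta<0$, which is equivalent to $p'<2q$, both are summable over the levels.

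### 3.4 How Heavy Can the Tails Be?

Replay cannot reveal a minibatch that was never drawn. The standard two-point argument for heavy-tailed means (Devroye et al., 2016) gives the following limit.

**Proposition 4.** *Fix $p\in(1,2]$ and $L,R,\Delta>0$. Consider any randomized algorithm that draws at most $T$ minibatches and may inspect their losses completely. Some instance satisfying Assumption 1 with $q=\infty$, $\sigma=0$ and initial gap at most $\Delta$ forces its output to satisfy*
$$\mathbb E\|\nabla f(\hat\theta)\|^2\ge\min\big\{L\Delta,\ R^2T^{-2/p'}/16\big\}.$$

In particular, the rate $T^{-1/2}$ is impossible for $p<4/3$.

## 4 Method

FLARE turns Lemma 3 into a data loader for FLAME. One new minibatch enters a buffer at each step, and the gradient is computed on a uniformly chosen member of the buffer. A minibatch that stays for $\tau$ steps receives weight $1/\tau$, so every minibatch has the same total weight before clipping.

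**Algorithm 1** FLARE

> **Input:** $\theta_1$, steps $T$, accuracy $\delta$, and FLAME's parameters $\alpha,\beta_2,\epsilon,r$
>
> **Admit$(s,\theta)$:** draw a fresh minibatch $\xi_s$, compute its level $\ell_s$ at $\theta$ by (2), and store its index together with $s$ and $\ell_s$
>
> **Warm-up:** Admit$(s,\theta_1)$ for $s=2-N,\dots,0$
>
> **for** $t=1,\dots,T$ **do**
> 1. Admit$(t,\theta_t)$, and retain only $\mathcal B_t=\{s\le t:\ t-s<\tau_{\ell_s}\}$
> 2. Draw $s$ uniformly from $\mathcal B_t$, and obtain $G_t\Omega_t$ from a rank-$r$ pass at $(\theta_t,\xi_s)$
> 3. Set $U_t=|\mathcal B_t|\operatorname{clip}_\delta(G_t\Omega_t/\tau_{\ell_s})$
> 4. Apply the FLAME update (1)
>
> **end for**

**Convergence Guarantee.** Our main result bounds the same quantity as FLAME's Theorem 6.

**Theorem 5.** *There are constants $c,C>0$, depending only on $p$ and $q$, with the following property. Let Assumption 1 hold, and take any $r\ge1$, $\beta_2\in(0,1)$, $\epsilon>0$ and $\delta\in(0,B]$. Set*

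$$H=\Big\lceil K(\kappa+S)+\frac{4\log(2x)}{1-\beta_2}\Big\rceil,\qquad \alpha=\frac c{LH}.$$

*If $T\ge H(1+L\Delta/\delta^2)$, then FLARE satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le CA\,\delta^2.$$

*It uses $T$ rank-$r$ passes and at most $T+N$ probes, where $N\le Cx^{p'}$. For every $t$ and $u\ge0$, the buffer satisfies $\mathbb P(|\mathcal B_t|>CK+u)\le e^{-u}$.*

**Corollary 6.** *For all sufficiently large $T$, one can choose $\delta$ so that FLARE uses $\mathcal O(T)$ passes and a buffer of expected size $\mathcal O(\sqrt T)$, with the following guarantees.*

*(a) If $p'<2q$, then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le CA\left(\sqrt{\frac{\kappa L\Delta B^2}{T}}+\frac{B^2}{T^{2/p'}}\right).$$
*This is $\mathcal O(T^{-1/2})$ whenever $p\ge4/3$.*

*(b) In general the rate is $\mathcal O(T^{-2/\rho})$ with $\rho=\max\{4,p',2+p'/q\}$, up to a factor $\log T$ when $p'=2q$. If $\rho>4$, the leading constant does not depend on $n$ or $r$.*

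For $q>2$, these bounds and Proposition 4 show that $\mathcal O(T^{-1/2})$ is attainable exactly when $p\ge4/3$, and that FLARE has the optimal exponent for $p\le4/3$.

Part (a) also covers $q=p>3/2$. An example is a nonnegative smooth Lipschitz loss multiplied by a heavy-tailed weight.

In FLAME's original setting, Algorithm 1 needs neither probes nor a buffer. It reduces to FLAME clipped at $K\delta$, and part (a) recovers Theorem 6 up to an absolute constant for large $T$.

**Advantages.** FLARE keeps FLAME's second-moment state and update rule. Every projection is independent of the gradient it compresses, so activation compression still applies. The buffer holds only integers, and its length does not depend on the size of the model.

**When Memory Is Not Restricted.** Separating magnitudes also helps variance reduction.

**Theorem 7.** *Let Assumption 1 hold with $p<2$, $q\ge2$ and $\sigma=0$, and suppose that full gradients are available. Put $\tilde S=\sum_{\ell=0}^J2^{\ell(1-p+p/q)/2}$. A method with $\mathcal O(J+1)$ parameter-sized buffers achieves $\frac1T\sum_{t}\mathbb E\|\nabla f(\theta_t)\|\le C\delta$ using at most*
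$$C\big(L\Delta R\,\tilde S^2\delta^{-3}+x^{p'}\big)$$
*gradients. The exponent is $\max\{3,p',2+p'/q\}$, up to logarithms when $p'=q$.*

This is strictly smaller than the exponent of Fradin et al. (2025) for all $q>2$ and $4/3<p<2$.

## 5 Conclusion

Finite variance is not needed for FLAME's rate when minibatch losses are smooth. Replaying rare minibatches over long windows preserves the $T^{-1/2}$ rate down to the statistical threshold $p=4/3$, without a first moment.

The parameter choices use $p$, $q$, $L$ and $B$, and the factor $A$ is inherited from FLAME. We prove optimality only where the exponent equals $p'$. Whether replay can improve the term $2+p'/q$ remains open, and we have not evaluated FLARE empirically.

## A PROOFS

For $a\ne0$, the ratio $\|a\Omega\|^2/\|a\|^2$ is a convex combination of the constant 1 and variables with law $\chi_r^2/r$, one for each nonzero matrix row. Jensen's inequality therefore gives

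$$\mathbb E\|a\Omega\|^2=\|a\|^2,\qquad \mathbb E\|a\Omega\|^4\le3\|a\|^4,\qquad \mathbb E\|a\Omega\|^{-2}\le2\|a\|^{-2}\ \text{ for rank }4.\tag{4}$$

### A.1 Proof of Lemma 2

**(a)** For any random array $Y$ and fixed unit vector $e$,
$$\langle\mathbb E[Y\Omega^\top],e\rangle=\mathbb E\langle Y,e\Omega\rangle\le(\mathbb E\|Y\|^2)^{1/2}.$$
The first claim follows with $Y=\operatorname{clip}_\delta(a\Omega)$. The second follows with $Y=\operatorname{clip}_\delta(a\Omega)-\operatorname{clip}_\delta(a'\Omega)$, since clipping is nonexpansive.

For the third, take $Y=a\Omega-\operatorname{clip}_\delta(a\Omega)$, so that $\mathbb E[Y\Omega^\top]=a-\phi(a)$. Then $\|Y\|=(\|a\Omega\|-\delta)_+\le\min\{\|a\Omega\|,\|a\Omega\|^2/(4\delta)\}$, and (4) applies.

**(b)** Let $\mathsf c$ be the clipping factor. In a matrix block whose projection has columns $\omega_j$, row $i$ of $D$ is $\sum_j\lambda_{ij}\,\mathsf c\,(a_i\omega_j)\omega_j^\top$. The factor $\mathsf c$ is symmetric in the columns, so $\mathbb E[\mathsf c\,(a_i\omega_j)\omega_j^\top]=\phi(a)_i/r$ for each $j$. The uncompressed block is immediate. This proves the formula for $\mathbb ED$.

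For the second moment, fix a matrix block $k$ with $a^k\ne0$ and condition on the other projections. Let $Y=\|a^k\Omega^k\|^2$, $y_0=\mathbb EY$ and $b=\|a\Omega\|^2-Y$. After clipping, this block has squared norm $\psi(Y)$, where $\psi(y)=\min\{y,\delta^2y/(y+b)\}$. The function $\psi$ is nondecreasing and $\psi(y)/y$ is nonincreasing. Hence
$$\psi(y_0)\min\{1,Y/y_0\}\le\psi(Y)\le\psi(y_0)(1+Y/y_0).$$
Since $\min\{1,z\}\ge z-z^2/4$, the left inequality and (4) give $\psi(y_0)\le4\mathbb E\psi(Y)$.

The tail bound $\mathbb P(\sqrt r\|\Omega^k\|_{\rm op}>\sqrt n+\sqrt r+u)\le2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35) gives $\mathbb E\|\Omega^k\|_{\rm op}^4\le C\kappa^2$. By Cauchy–Schwarz,
$$\mathbb E\|D^k\|^2\le\mathbb E\big[\|\Omega^k\|_{\rm op}^2\psi(Y)\big]\le C\kappa\,\psi(y_0)\le C\kappa\,\mathbb E\psi(Y).$$
Summing over all blocks yields $\mathbb E\|D\|^2\le C\kappa\,\mathbb E\|\operatorname{clip}_\delta(a\Omega)\|^2\le C\kappa\min\{\delta^2,\|a\|^2\}$. □

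### A.2 Proof of Lemma 3

Let $\pi_\ell(P)$ be the probability of level $\ell$ given the probe value $P$. By (2), it has three properties:

- For $\ell\ge1$, it vanishes when $P\le2^{\ell-1}B$.
- For $\ell<J$, it vanishes when $P\ge2^{\ell+1}B$.
- It is 1-Lipschitz in $\log_2\max\{1,P/B\}$, so $|\pi_\ell'(P)|\le2/P$ almost everywhere.

**(a)** By (4) and Jensen's inequality, $\mathbb EP^p\le\mathbb E\|h\|^p\le B^p$. Markov's inequality gives the first bound. The other two follow from it by Hölder's inequality.

**(b)** For $\ell<J$, the inverse moment in (4) gives $\mathbb P(P<2^{\ell+1}B\mid h)\le8\cdot4^\ell B^2/\|h\|^2$. Thus
$$\mathbb E_\theta[\mathbf 1_\ell\|h\|^2]\le\mathbb E\min\{\|h\|^2,8\cdot4^\ell B^2\}\le CB^22^{(2-p)\ell}.$$
For $\ell=J$ and $p=2$, the same bound is immediate. For $\ell=J$ and $p<2$, it holds for the part where $\|h\|\le2^JB$. The remaining part contributes at most
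$$\delta\,\mathbb E\big[\|h\|\mathbf 1\{\|h\|>2^JB\}\big]\le\delta B2^{-J(p-1)}\le\delta^2.$$
Finally, (3) gives
$$B^2\sum_\ell\frac{2^{(2-p)\ell}}{\tau_\ell}\le\frac{B^2}N\sum_\ell2^{(2-p)\ell}+\frac{B^2S}K\le2\delta^2.$$

**(c)** The fields sum to $\nabla f$ because $\sum_\ell\pi_\ell=1$. Write $m_\ell(\theta)=\mathbb E\chi_\ell(h)$, where $\chi_\ell(h)=h\,\mathbb E_\Omega\pi_\ell(\|h\Omega\|)$. This map is locally Lipschitz. Along a line with unit direction $e$, its derivative has norm at most
$$\mathbb E_\Omega\Big[I_\ell\Big(1+\frac{2\|h\|\,\|e\Omega\|}{P}\Big)\Big],\qquad I_0=1,\quad I_\ell=\mathbf 1\{P\ge2^{\ell-1}B\}\ \ (\ell\ge1),$$
almost everywhere. By Cauchy–Schwarz and (4), this is at most 4, which settles $\ell=0$.

For $\ell\ge1$, the inequality $I_\ell\le P^2/(2^{\ell-1}B)^2$ also bounds the derivative by $12\|h\|^2/(2^\ell B)^2$. Since $0<\nu\le2$, the smaller of the two bounds is at most $12(\|h\|/(2^\ell B))^\nu$. Integrating along the segment from $h$ to $h'=\nabla F(\theta',\xi)$ gives
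$$\|\chi_\ell(h)-\chi_\ell(h')\|\le12\cdot2^{-\nu\ell}\Big(\frac{\|h\|+\|h'\|}B\Big)^\nu L_\xi\|\theta-\theta'\|.$$
Take expectations and apply Hölder's inequality, using $\nu/p+1/q=1$. □

### A.3 Proof of Proposition 4

Let $y$ be one coordinate of $\theta-\theta_1$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(y)=\operatorname{clip}_{R/2}(Ly)$. Put
$$\pi=\frac1{2T},\qquad \mu=\min\Big\{\sqrt{2L\Delta},\ \frac R2\pi^{1/p'}\Big\},\qquad F(\theta,\xi)=\varphi(y)-\xi y.$$
In the two instances, $\xi$ equals $+\mu/\pi$ or $-\mu/\pi$, respectively, with probability $\pi$, and is zero otherwise.

Each loss is $L$-smooth. The $p$-th moment condition holds because $R/2+\mu\pi^{-1/p'}\le R$. The objectives $f_\pm=\varphi(y)\mp\mu y$ have initial gap $\mu^2/(2L)\le\Delta$.

With probability $(1-\pi)^T\ge1/2$, all draws are zero. On this event the output has the same law in both instances. Since $\frac12(\|\nabla f_+\|^2+\|\nabla f_-\|^2)\ge\mu^2$ everywhere, one instance has risk at least $\mu^2/2$. This implies the claim because $2^{-2/p'}\ge1/2$. □

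### A.4 Proof of Theorem 5

#### A.4.1 Definitions

For the analysis, continue the algorithm to step $T+H$ and set $\theta_s=\theta_1$ for $s\le1$.

Let $\mathcal G_s$ be the history just before $\xi_s$ is drawn. Let $\mathcal F_t$ be the history just after line 1 of step $t$. The *compensator* of a finite sum $\sum_sZ_s$, with each $Z_s$ being $\mathcal G_{s+1}$-measurable, is $\sum_s\mathbb E[Z_s\mid\mathcal G_s]$.

Write $g_t=\nabla f(\theta_t)$ and $\theta_{t+1}=\theta_t-\alpha D_t$. Assumption 1 implies that $f$ is $L$-smooth and $\|g_t\|\le B$. For $t\ge2$, let $\Lambda_t$ be the operator of Lemma 2(b) for the array $\sqrt{\epsilon/(\hat V_{t-1}+\epsilon)}$, and let $\Lambda_1=0$. Then $0\preceq\Lambda_t\preceq I$.

We measure recent movement by
$$v_t=\sup_{j\ge0}\frac{\|\theta_t-\theta_{t-j}\|}{\max\{1,j/H\}}.$$
With $k_\ell=\max\{1,\tau_\ell/H\}$, we have

$$\|\theta_t-\theta_{t-j}\|\le k_\ell v_t\ \ (0\le j<\tau_\ell),\qquad \sum_\ell2^{-\nu\ell}k_\ell\le\sum_\ell2^{-\nu\ell}+\frac{2KS}H\le C.\tag{5}$$

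For a random sequence $Y$, write $[\![Y]\!]=\frac1T\sum_{t=1}^{T+H}\mathbb E\|Y_t\|^2$, and recall that $T\ge H$. Since $\|U_t\|\le N\delta$, the iterates have finite second moments. The constants in the next three lemmas do not depend on $c$.

#### A.4.2 Supporting Lemmas

**Lemma 8 (Bounded adapted sums).** *Suppose that $Z_s\in[0,b]$ and that $Z=\sum_sZ_s$ has compensator at most a constant $\mu$. Then $\mathbb Ee^{Z/b}\le e^{2\mu/b}$. Consequently, $\mathbb P(Z>2\mu+ub)\le e^{-u}$ and $\mathbb E(Z-2\mu)_+^2\le2b^2$.*

*Proof of Lemma 8.* Since $e^z\le1+2z$ on $[0,1]$, each factor $\exp\big((Z_s-2\mathbb E[Z_s\mid\mathcal G_s])/b\big)$ has conditional mean at most 1. Multiplying these factors gives the first claim. The others follow from Markov's inequality and integration of the tail. □

**Lemma 9 (Accuracy of replay).** *For each $t\ge1$ there is an $\mathcal F_t$-measurable variable $\Xi_t\ge\delta$, with $\mathbb E\Xi_t^2\le C\delta^2$, such that $\mathcal E_t=\Xi_t+Lv_t$ satisfies:*

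*(a) $\mathbb E[D_t\mid\mathcal F_t]=\Lambda_t\hat g_t$ for an $\mathcal F_t$-measurable vector with $\|\hat g_t-g_t\|\le C\mathcal E_t$.*

*(b) $\mathbb E\|D_t\|^2\le CH\,\mathbb E\mathcal E_t^2$.*

*(c) $\mathbb E[\|U_t\|\mid\mathcal F_t]\le C(B+\mathcal E_t)$.*

*Proof of Lemma 9.* Fix $t$. For $t-N<s\le t$, let $I_s=\mathbf 1\{s\in\mathcal B_t\}$ and $a_s=\nabla F(\theta_s,\xi_s)/\tau_{\ell_s}$. Both are determined when $\xi_s$ is admitted.

**Step 1: sums over the buffer.** For nonnegative functions $\psi_\ell$, the compensator of $\sum_sI_s\psi_{\ell_s}(\theta_s,\xi_s)$ equals

$$\sum_\ell\sum_{j=0}^{\tau_\ell-1}\mathbb E_{\theta_{t-j}}[\mathbf 1_\ell\psi_\ell]\le\sum_\ell\tau_\ell\sup_\theta\mathbb E_\theta[\mathbf 1_\ell\psi_\ell].\tag{6}$$

In particular, Lemma 3(b) gives

$$\sum_s\mathbb E\big[I_s\min\{\|a_s\|,\|a_s\|^2/\delta\}\mid\mathcal G_s\big]\le C\delta.\tag{7}$$

We need four sums. Here $v\ge0$ is deterministic, and $C_1$ depends only on $p$ and $q$.

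- The size $|\mathcal B_t|=\sum_sI_s$ has terms at most 1. By Lemma 3(a), its compensator is at most $CK\sum_\ell2^{(\gamma-p)\ell}\le CK$.
- The sum $Q=\sum_sI_s\min\{\delta,\|a_s\|^2/\delta\}$ has terms at most $\delta$. By (7), its compensator is at most $C\delta$.
- The sum $Z=\sum_sI_s(\min\{\delta,\|a_s\|\}+\sigma/K)$ has terms at most $2\delta$. By Lemma 3(a) and the first item, its compensator is at most $C_1B$.
- The sum $\Psi(v)=\sum_sI_s\min\{\delta,L_{\xi_s}k_{\ell_s}v/\tau_{\ell_s}\}$ has terms at most $\delta$. By Lemma 3(a) and (5), its compensator is at most $C_1Lv$.

Lemma 8 now gives the buffer bound stated in Theorem 5, as well as
$$\mathbb E|\mathcal B_t|^2\le CK^2,\qquad \mathbb EQ^2\le C\delta^2,\qquad \mathbb E(Z-2C_1B)_+^2\le C\delta^2.$$

**Step 2: a bound uniform in the movement.** The variable $v_t$ depends on the buffer, so we must control $\Psi$ at all arguments simultaneously. Put $v^{(i)}=2^i\delta/(C_1L)$ and
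$$M=\sup_{i\ge0}\big(\Psi(v^{(i)})/\delta-3\cdot2^i\big)_+.$$
By Lemma 8, $\mathbb Ee^M\le1+\sum_ie^{-2^i}\le2$. Given $v$, choose the least $i$ with $v\le v^{(i)}$. Monotonicity of $\Psi$ yields

$$\Psi(v)\le\delta M+3\delta+6C_1Lv\qquad\text{for all }v\ge0.\tag{8}$$

**Step 3: gradients at admission.** Write $\sum_sI_s\phi(a_s)$ as its compensator plus a martingale sum $\mathcal M$. By Lemma 2(a),
$$\mathbb E\|\mathcal M\|^2\le\delta\,\mathbb EQ\le C\delta^2.$$
By Lemma 2(a) and (7), the compensator is within $C\delta$ of
$$\sum_s\mathbb E[I_sa_s\mid\mathcal G_s]=\sum_\ell\frac1{\tau_\ell}\sum_{j=0}^{\tau_\ell-1}m_\ell(\theta_{t-j}).$$
By Lemma 3(c) and (5), this vector is within $CLv_t$ of $g_t$. Hence

$$\Big\|\sum_sI_s\phi(a_s)-g_t\Big\|\le\|\mathcal M\|+C\delta+CLv_t.\tag{9}$$

Define
$$\Xi_t=\delta+\|\mathcal M\|+Q+\delta M+\delta|\mathcal B_t|/K+(Z-2C_1B)_+.$$
The estimates above show that $\mathbb E\Xi_t^2\le C\delta^2$.

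**Step 4: gradients at replay.** If $s\in\mathcal B_t$ is selected, the vector to be projected and clipped is
$$b_s=a_s+d_s+z_s,\qquad d_s=\frac{\nabla F(\theta_t,\xi_s)-\nabla F(\theta_s,\xi_s)}{\tau_{\ell_s}},\qquad z_s=\frac\zeta{\tau_{\ell_s}}.$$
Let $\mathbb E_\zeta$ average over $\zeta$ given $\mathcal F_t$ and this selection. Then $\mathbb E_\zeta z_s=0$ and $\mathbb E_\zeta\|z_s\|^2\le\sigma^2/K^2\le\delta^2/K$. By (5) and (8),
$$\sum_{s\in\mathcal B_t}\min\{\delta,\|d_s\|\}\le\Psi(v_t)\le C\mathcal E_t.$$

Lemma 2(b) gives $\mathbb E[D_t\mid\mathcal F_t]=\Lambda_t\hat g_t$ with $\hat g_t=\sum_{s\in\mathcal B_t}\mathbb E_\zeta\phi(b_s)$. By Lemma 2(a),
$$\|\phi(b_s)-\phi(a_s+z_s)\|\le2\min\{\delta,\|d_s\|\}.$$
Comparing both $\mathbb E_\zeta\phi(a_s+z_s)$ and $\phi(a_s)$ with $a_s$ also gives
$$\|\mathbb E_\zeta\phi(a_s+z_s)-\phi(a_s)\|\le\min\{2\delta,\ 2\|a_s\|^2/\delta+\delta/K\}.$$
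Therefore $\|\hat g_t-\sum_sI_s\phi(a_s)\|\le2\Psi(v_t)+2Q+\delta|\mathcal B_t|/K$. Together with (9), this proves (a).

Next, Lemma 2(b) gives
$$\mathbb E[\|D_t\|^2\mid\mathcal F_t]\le C\kappa|\mathcal B_t|\sum_{s\in\mathcal B_t}\mathbb E_\zeta\min\{\delta^2,\|b_s\|^2\}\le C\kappa|\mathcal B_t|\,\delta\Big(Q+\Psi(v_t)+\frac{\delta|\mathcal B_t|}K\Big).$$
The last bracket is at most $C\mathcal E_t$. By Cauchy–Schwarz, $\mathbb E\|D_t\|^2\le C\kappa K\delta(\mathbb E\mathcal E_t^2)^{1/2}$. This proves (b), since $\kappa K\le H$ and $\delta\le\mathcal E_t$.

Finally,
$$\mathbb E[\|U_t\|\mid\mathcal F_t]\le\sum_{s\in\mathcal B_t}\mathbb E_\zeta\min\{\delta,\|b_s\|\}\le Z+\Psi(v_t)\le C(B+\mathcal E_t),$$
which is (c). □

**Lemma 10 (Movement).** $L^2[\![v]\!]\le Cc^2\big([\![\Lambda\hat g]\!]+[\![\mathcal E]\!]\big)$.

*Proof of Lemma 10.* Let $u_t=\max_{0\le j\le H}\|\theta_t-\theta_{t-j}\|$, which vanishes for $t\le1$. Splitting a time interval into pieces of length at most $H$ gives
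$$v_t\le2\sup_{k\ge1}\frac1k\sum_{i=0}^{k-1}u_{t-iH}.$$
The maximal inequality of Hardy & Littlewood (1930) states that, for a nonnegative sequence $y$,
$$\sum_j\Big(\sup_{k\ge1}\frac1k\sum_{i=0}^{k-1}y_{j-i}\Big)^2\le4\sum_jy_j^2.$$
Applying it pathwise to each residue class modulo $H$, truncated at $T+H$, gives $[\![v]\!]\le16[\![u]\!]$.

Now split $D_i$ into $\Lambda_i\hat g_i$ and a martingale difference. Use Cauchy–Schwarz for the first part and Doob's $L^2$ inequality for the second. With sums over $\max\{1,t-H\}\le i<t$, this gives
$$\mathbb Eu_t^2\le2\alpha^2H\sum_i\mathbb E\|\Lambda_i\hat g_i\|^2+32\alpha^2\sum_i\mathbb E\|D_i\|^2.$$
Sum over $t$ and apply Lemma 9(b). The result is $[\![u]\!]\le C\alpha^2H^2([\![\Lambda\hat g]\!]+[\![\mathcal E]\!])$, and $\alpha HL=c$. □

#### A.4.3 Convergence Proof

**Descent.** Since $0\preceq\Lambda_t\preceq I$,
$$2\langle g_t,\Lambda_t\hat g_t\rangle\ge\|\Lambda_t^{1/2}g_t\|^2+\|\Lambda_t\hat g_t\|^2-\|\hat g_t-g_t\|^2.$$
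Insert this into the smoothness inequality
$$\mathbb Ef(\theta_{t+1})\le\mathbb Ef(\theta_t)-\alpha\,\mathbb E\langle g_t,\Lambda_t\hat g_t\rangle+\tfrac12L\alpha^2\,\mathbb E\|D_t\|^2$$
and sum over $t\le T+H$. For $c\le1$, Lemma 9 and the condition on $T$ give

$$[\![\Lambda^{1/2}g]\!]+[\![\Lambda\hat g]\!]\le\frac{2\Delta}{\alpha T}+C[\![\mathcal E]\!]\le\frac{2\delta^2}c+C[\![\mathcal E]\!].\tag{10}$$

Lemmas 9 and 10 also give

$$[\![\mathcal E]\!]\le C\delta^2+Cc^2\big([\![\Lambda\hat g]\!]+[\![\mathcal E]\!]\big).\tag{11}$$

Substitute (10) into (11), and fix $c=c(p,q)$ small enough that the coefficient of $[\![\mathcal E]\!]$ on the right is at most $1/2$. We obtain

$$[\![\mathcal E]\!]+[\![\Lambda^{1/2}g]\!]\le C\delta^2.\tag{12}$$

**Removing the preconditioner.** For $t\ge2$, let $Y_t\ge0$ be the square root of the sum of the entries of $\hat V_{t-1}$. Then $\Lambda_t\succeq\lambda_tI$, where $\lambda_t=(1+Y_t/\sqrt\epsilon)^{-1}$.

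The choice of $H$ ensures $\beta_2^{H/2}\le1/(4x^2)$, so the bias-correction denominator is at least $1/2$ after $H$ steps. As in Lemma 13 of the FLAME paper, we bound an $\ell_2$ norm by an $\ell_1$ norm. With $U_i=0$ for $i\le0$, this gives, for $t\ge1$,
$$Y_{t+H}\le\sum_{j\ge1}w_j\|U_{t+H-j}\|,\qquad w_j=\sqrt{2(1-\beta_2)}\,\beta_2^{(j-1)/2},\qquad W=\sum_{j\ge1}w_j\le\frac3{\sqrt{1-\beta_2}}.$$
By Lemma 9(c), $\mathbb E[Y_{t+H}\mid\mathcal F_t]\le CW(B+O_t+O_t')$, where
$$O_t=\frac1W\sum_{j\le H}w_j\,\mathbb E[\mathcal E_{t+H-j}\mid\mathcal F_t],\qquad O_t'=\frac1W\sum_{j>H}w_j\|U_{t+H-j}\|.$$
Both variables are $\mathcal F_t$-measurable. Jensen's inequality, Lemma 9(c) and (12) give
$$\frac1T\sum_{t\le T}\mathbb EO_t^2\le C\delta^2,\qquad \frac1T\sum_{t\le T}\mathbb EO_t'\le CB\beta_2^{H/2}\le\frac{C\delta^2}B.$$
By Markov's inequality, the events $\mathcal A_t=\{O_t+O_t'>B\}$ satisfy $\frac1T\sum_{t\le T}\mathbb P(\mathcal A_t)\le C\delta^2/B^2$.

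Outside $\mathcal A_t$, conditional Jensen gives $\mathbb E[\lambda_{t+H}\mid\mathcal F_t]\ge1/(CA)$. Since $g_t$ is $\mathcal F_t$-measurable and bounded by $B$,
$$\mathbb E\|g_t\|^2\le CA\,\mathbb E[\lambda_{t+H}\|g_t\|^2]+B^2\,\mathbb P(\mathcal A_t).$$
Moreover, $\|g_t-g_{t+H}\|\le Lv_{t+H}\le\mathcal E_{t+H}$, so
$$\lambda_{t+H}\|g_t\|^2\le2\|\Lambda_{t+H}^{1/2}g_{t+H}\|^2+2\mathcal E_{t+H}^2.$$
Averaging over $t\le T$ and applying (12) proves the bound $CA\delta^2$.

It remains to bound $N$. For $p<2$, the geometric sum in (3) gives $N\le Cx^{2+(2-p)/(p-1)}=Cx^{p'}$. For $p=2$, $N=\lceil x^2\rceil$. □

### A.5 Proof of Corollary 6

Since $\eta=(p-1)(p'/(2q)-1)$,
$$S\le C\ \ (p'<2q),\qquad S\le C\log(2x)\ \ (p'=2q),\qquad S\le Cx^{p'/(2q)-1}\ \ (p'>2q).$$
For sufficiently small $\delta$, we have $\delta^2\le L\Delta$, and the $\beta_2$ term in $H$ is at most $K$. Theorem 5 then applies, with $N\le T$, as soon as

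$$T\ge C\Big(\frac{L\Delta}{\delta^2}\,x^2S(\kappa+S)+x^{p'}\Big).\tag{13}$$

If $p'<2q$, condition (13) holds for $\delta^2=C(\sqrt{\kappa L\Delta B^2/T}+B^2T^{-2/p'})$. This proves (a).

In general, the right side of (13) is $\mathcal O(\delta^{-\rho})$, with an additional factor of at most $\log^2(2x)$ when $p'=2q$. Solving for $\delta$ gives the rate in (b). The term containing $\kappa$ has exponent $\max\{4,3+p'/(2q)\}$, which is smaller than $\rho$ whenever $\rho>4$.

Finally, (13) implies $K^2\le CB^2T/(L\Delta)$, which gives the buffer size. □

### A.6 Proof of Theorem 7

Here $B=R$. Split $h=\nabla F(\theta,\xi)$ into
$$h_0=\operatorname{clip}_R(h),\qquad h_\ell=\operatorname{clip}_{2^\ell R}(h)-\operatorname{clip}_{2^{\ell-1}R}(h)\quad(1\le\ell\le J).$$
The mean of $\sum_\ell h_\ell$ is within $R2^{-J(p-1)}\le\delta$ of $\nabla f(\theta)$.

Each piece has norm at most $2^\ell R$ and is 2-Lipschitz in $h$. For $\ell\ge1$, it vanishes unless $\|h\|>2^{\ell-1}R$, an event of probability at most $4\cdot2^{-p\ell}$. A union bound over two points and Hölder's inequality therefore give
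$$\mathbb E\|h_\ell(\theta,\xi)\|^2\le\sigma_\ell^2,\qquad \mathbb E\|h_\ell(\theta,\xi)-h_\ell(\theta',\xi)\|^2\le L_\ell^2\|\theta-\theta'\|^2,$$
where $\sigma_\ell=2R\,2^{\ell(1-p/2)}$ and $L_\ell=6L\,2^{-\ell p(1/2-1/q)}$.

We run one recursive-momentum estimator (Cutkosky & Orabona, 2019) for each piece. Set
$$\alpha=\frac{\delta^2}{3LR\tilde S^2},\qquad \mu_\ell=\max\{1/N,\ \alpha L_\ell/\sigma_\ell\}\le1.$$
Initialize $M_1^\ell$ by averaging $h_\ell(\theta_1,\cdot)$ over $N$ samples. Then, using one fresh sample per step for all levels, iterate
$$\theta_{t+1}=\theta_t-\alpha\frac{M_t}{\|M_t\|},\qquad M_t=\sum_\ell M_t^\ell,$$
$$M_{t+1}^\ell=h_\ell(\theta_{t+1},\xi_{t+1})+(1-\mu_\ell)\big(M_t^\ell-h_\ell(\theta_t,\xi_{t+1})\big).$$
No step is taken if $M_t=0$.

Let $e_t^\ell$ be the mean squared error of $M_t^\ell$ as an estimate of $\mathbb E_\xi h_\ell(\theta_t,\xi)$. The new noise at each step is conditionally centered, so
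$$e_{t+1}^\ell\le(1-\mu_\ell)^2e_t^\ell+2\mu_\ell^2\sigma_\ell^2+2L_\ell^2\alpha^2\le(1-\mu_\ell)e_t^\ell+4\mu_\ell^2\sigma_\ell^2.$$
Since $e_1^\ell\le\sigma_\ell^2/N$, induction gives $e_t^\ell\le4\mu_\ell\sigma_\ell^2$. Hence
$$\mathbb E\|M_t-\nabla f(\theta_t)\|\le\delta+\frac2{\sqrt N}\sum_\ell\sigma_\ell+2\sum_\ell\sqrt{\alpha\sigma_\ell L_\ell}\le C\delta.$$
The last step uses $\sum_\ell\sigma_\ell\le CR2^{J(1-p/2)}$ and $\sigma_\ell L_\ell=12LR\,2^{\ell(1-p+p/q)}$.

As in Cutkosky & Mehta (2020), we combine smoothness with $\langle g,M/\|M\|\rangle\ge\|g\|-2\|M-g\|$ to obtain
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|\le\frac\Delta{\alpha T}+C\delta+\frac{L\alpha}2.$$
Since $L\alpha\le\delta$, the right side is at most $C\delta$ for $T=\lceil\Delta/(\alpha\delta)\rceil$. The method uses at most $N+2T$ gradients, which is the stated bound.

Finally, $\tilde S^2$ is at most $C$ if $p'<q$, at most $C\log^2(2x)$ if $p'=q$, and at most $Cx^{p'/q-1}$ if $p'>q$. This gives the exponent. □
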